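\documentclass[onecolumn,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\X{\mathcal{X}}
\def\M{\mathcal{M}}
\def\eps{\varepsilon}

\title{\LARGE\bf On the exact price of self-triggered sampling of uncertain analytic control systems.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a self-triggered sampler must lose against an event-triggered rule when the plant has $p$ unknown constant parameters and the triggering condition may never be violated. The plant is real-analytic with $n$ exactly measured states, and the rule keeps the state bounded with a positive dwell time. For analytic feedback, $n+2p+1$ randomly timed samples suffice: with probability one, every later sample falls exactly on the event time. No identifiability or excitation is assumed, and for some plants no sampler does better. If the loop starts strictly inside its operating region and the input may be briefly perturbed, the sharp number is $\lfloor n/2\rfloor+p+1$, for arbitrary feedback. Under noise, disturbances and parameter drift with a known bound $\eps$, the long-run average slack in a Lipschitz triggering condition can be made of order $\eps$, up to logarithmic factors.
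\end{abstract}

\section{Introduction}\label{sec:introduction}

Event-triggered and self-triggered sampling both save network and processor resources by updating a controller only when needed~\cite{ASTROM}--\cite{ANTA12}. An event-triggered sampler watches the state and acts when a triggering condition is met. A self-triggered sampler has to announce the next instant in advance, and sees nothing until then. With a perfect model the two are equivalent. With an uncertain model, the first still finds the correct instant, while the second must guard against every plant that it cannot exclude. Tiberi and Johansson~\cite{TJ} showed on a rigid-body example that ignoring this difference degrades the closed loop. They set the goal of closing the robustness gap between the two paradigms.

The robust samplers for nonlinear systems in~\cite{TJ}--\cite{DELIMPALTADAKIS} compute the interval from the current measurement and from the whole uncertainty set. They therefore pay for the uncertainty at every sample. The adaptive predictive controller of~\cite{ZHANG} lengthens its intervals by shrinking the parameter set online. The adaptive controller of~\cite{KARAFYLLIS} needs no excitation, but it measures the state continuously and requires a linear parameterization. As far as we know, no earlier result shows that the event times of a nonlinearly parameterized loop can be recovered exactly, or says what this must cost.

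In this note we answer both questions for real-analytic plants with $n$ exactly measured states and $p$ constant parameters. The event-triggered rule is arbitrary, provided that it keeps the state bounded and has a positive dwell time. We count the steps, over the infinite horizon, at which a sampler that is never late deviates from the rule. For analytic feedback the worst-case count is exactly $n+2p+1$, where the upper bound holds with probability one over the sampler's own random choices. The count does not depend on the size of the uncertainty, on Lipschitz constants or on the degree of the nonlinearities. If the input may also be perturbed near the initial state, the count is exactly $\lfloor n/2\rfloor+p+1$, and the feedback need not even be continuous. We also give bounds for deterministic samplers and for unmeasured dynamics, and an approximate version under noise and drift.

The closest result is Sontag's theorem~\cite{SONTAG} that $2p+1$ generic experiments separate all distinguishable parameters of an analytic system; see also~\cite{AEYELS}. We borrow from it the idea of bounding the dimension of the set of failing experiments. However, each of those experiments restarts the system, which makes them independent. A running loop cannot be restarted, and a model that fits its past may fail in a region that the state has yet to visit. The single-trajectory results in~\cite{SUSSMANN}--\cite{BOULLE} use a continuous record of the output or a linear parameterization, together with a generic input. Our main tool is a rank count along one sampled trajectory. As a by-product, it gives a version of Sontag's theorem without restarts.

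\section{Notation and preliminaries}\label{sec:notation}

The Euclidean norm is $\|\cdot\|$, and $x_k:=x(t_k)$ is the value of a signal at the $k$-th sampling instant. The components of the state $x$ are written $\xi_1,\dots,\xi_n$. For $s>0$ we set $\ell(s):=\ln(e+1/s)$. \emph{Analytic} means real-analytic, submanifolds are embedded, and \emph{almost every} refers to Lebesgue measure.

Besides the constant rank theorem, we use three standard facts. The maximal solution of an analytic differential equation is defined on an open set, and is jointly analytic in time, initial state and parameters. An analytic function on a connected analytic manifold that vanishes on a nonempty open subset vanishes identically. The zero set of an analytic map on an open subset of $\R^N$ is a countable union of analytic submanifolds~\cite{BM}.

\section{System architecture}\label{sec:architecture}

The plant is driven through a zero-order hold,
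\begin{equation}\label{eqn:plant}
\dot x=f(\eta,x,u_k)\,,\qquad t\in[t_k,t_{k+1})\,,\qquad t_{k+1}=t_k+h_k\,,
\end{equation}
and the state $x_k$ is measured at time $t_k$. The parameter $\eta$ is constant and unknown. It lies in a known compact set $\D_\eta\subset\R^p$, $p\ge1$, which need not be connected. The map $f$ is known and analytic on $\mathcal O\times\D_x\times\D_u$. Here $\mathcal O\supset\D_\eta$ and $\D_x\subseteq\R^n$ are open, and $\D_u\subseteq\R^m$ is open and connected. We write $\varphi(\eta,x,u,h)$ for the solution at time $h$ that starts from $x$ under the constant input $u$.

An event-triggered design is given. It consists of a feedback $\kappa:\D_x\to\D_u$, a continuous triggering function $\Gamma:\D_x\times\D_x\to\R$ and a time-out $\bar h>0$. It applies $u_k=\kappa(x_k)$ for the time $h_k=\tau(\eta,x_k)$, where
\begin{equation}\label{eqn:tau}
\tau(\eta,x):=\min\Big\{\bar h,\ \inf\{h>0:\Gamma(\varphi(\eta,x,\kappa(x),h),x)\ge0\}\Big\}\,.
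\end{equation}
Examples are the Lebesgue rule $\Gamma(x,x_k)=\|x-x_k\|-\delta$ of~\cite{ASTROM,TJ} and the relative rule $\Gamma(x,x_k)=\|x-x_k\|-\sigma\|x\|$ of~\cite{TABUADA}. We only ask that the design works for all admissible plants and tolerates early updates.

\begin{assumption}\label{ass:design}
There are a compact set $\X\subset\D_x$, a set of initial states $\X_0\subseteq\X$ and a constant $h_{\min}>0$ with the following property. Let $\eta\in\D_\eta$ and $x_0\in\X_0$. As long as $u_k=\kappa(x_k)$ and $0<h_k\le\tau(\eta,x_k)$, the solution of~\eqref{eqn:plant} exists and stays in $\X$, and every sampled state so reached satisfies $\tau(\eta,x_k)\ge h_{\min}$.
\end{assumption}

\begin{definition}\label{def:sampler}
A \emph{self-triggered sampler} applies $u_k=\kappa(x_k)$ and chooses $h_k>0$ at time $t_k$, from the record up to $x_k$ and possibly at random. A \emph{probing sampler} also chooses $u_k\in\D_u$. A sampler is \emph{safe} if, for every $\eta\in\D_\eta$ and every outcome of its random choices, the state stays in $\X$, $h_k\le\bar h$, and $\Gamma(x(t),x_k)<0$ on $(t_k,t_{k+1})$ for all $k$. Step $k$ is \emph{exact} if $u_k=\kappa(x_k)$ and $h_k=\tau(\eta,x_k)$ for the true $\eta$.
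\end{definition}

A safe self-triggered sampler inherits every property that the design derives from $\Gamma\le0$, such as asymptotic stability or ultimate boundedness. Its inexact steps are those at which it samples early. Our goal is a safe sampler with as few inexact steps as possible.

\section{Motivating example}\label{sec:example}

Take the uncertain rigid body studied in~\cite{TJ}, with input $u=(v_1,v_2)$,
\begin{equation}\label{eqn:rigid}
\dot\xi_1=v_1\,,\qquad\dot\xi_2=v_2\,,\qquad\dot\xi_3=\eta\,\xi_1\xi_2\,,\qquad\eta\in[1,8.2]\,,
\end{equation}
and feedback\footnote{The term $3\xi_3^2$ is printed with a minus sign in~\cite{TJ}. The conclusions below hold for either sign.}
\[
v_1=-\xi_1\xi_2-2\xi_2\xi_3-\xi_1-\xi_3\,,\qquad v_2=2\xi_1\xi_2\xi_3+3\xi_3^2-\xi_2\,.
\]
A safe sampler that depends only on $x_k$ cannot exceed $\inf_\eta\tau(\eta,x_k)$ on $\X_0$, however long the loop has run. The natural remedy is to identify $\eta$ first. Two obstacles appear even in this example.

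First, identification may be impossible. From $x_0=(1,0,0)$ the state never leaves the $\xi_1$-axis, and no measurement depends on $\eta$. This case is harmless, because no event time depends on $\eta$ either.

Second, a parameter may be invisible at first and matter later. From $x_0=(0,-1/2,1)$ we get $v_1=0$ and $v_2\neq0$. Hence $\xi_1=0$ throughout the first interval, and all values of $\eta$ fit perfectly. On the second interval $v_1\ne0$, and the trajectory depends on $\eta$.

For a general plant, the question is how long a wrong model can fit the samples before it makes a wrong prediction. The next section bounds this by the dimensions alone.

\section{Exact self-triggered sampling}\label{sec:main}

We first treat samplers that choose only the instants, then probing samplers, and finally perturbed plants. All proofs are in the Appendix.

\subsection{Analytic feedback: choosing the instants.}

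We compare the true plant with a rival model by running the two side by side. The following setting covers all the comparisons that we need. There are a parameter $\zeta$ in an open subset of $\R^q$, a state $z$ in an open set $Z\subseteq\R^N$, an initial state $z_0(\zeta)$, and a vector-valued residual $\Delta_\zeta(z)$. Both maps are analytic in all their arguments. Let $D_\zeta:=\{z:\Delta_\zeta(z)=0\}$, and let $d$ be an upper bound on the dimension of the submanifolds contained in any $D_\zeta$. The state moves by steps $z_{k+1}=\Phi_\zeta(z_k,s_k)\in Z$ of one of two kinds.
\begin{itemize}
\item[(T)] The step is $s=h\in\R$. The map $\Phi$ is analytic in $(\zeta,z,h)$ on an open set. For each $(\zeta,z)$ it is defined on an interval of times containing $0$, and $\Phi_\zeta(z,0)=z$.
\item[(P)] The step is $s=(u,h)\in\D_u\times\R$. The map $\Phi_\zeta(z,u,\cdot)$ is the maximal solution from $z$ of $\dot z=F_\zeta(z,u)$, where $F$ is analytic in $(\zeta,z,u)$.
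\end{itemize}
We call $z$ \emph{silent} for $\zeta$ if $z$, and every point reached from it by finitely many steps, lies in $D_\zeta$. Times of both signs are allowed in this definition. Thus, from a silent point the two models can never be told apart.

\begin{lemma}\label{lem:main}
Let $K>d+2q$ in case (T), and $2K>d+2q$ in case (P). Then almost every $(s_0,\dots,s_{K-1})$ has the following property for all $\zeta$ simultaneously. If the $K$ steps from $z_0(\zeta)$ are defined, the matrices $\partial_z\Phi_\zeta(z_k,s_k)$ are invertible, and $z_0,\dots,z_K\in D_\zeta$, then $z_K$ is silent for $\zeta$.
\end{lemma}

In case (P) the invertibility is automatic, since $\Phi$ is a flow.

We now define the sampler. Let $\kappa$ be analytic. By compactness, there is $h_*\in(0,h_{\min}]$ such that $x\mapsto\varphi(\eta,x,\kappa(x),h)$ is defined and has an invertible Jacobian for all $\eta\in\D_\eta$, $x\in\X$ and $h\in[0,h_*]$. The parameters that fit the record at time $t_k$ form the set
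\[
V_k:=\{\eta'\in\D_\eta:\ \varphi(\eta',x_j,u_j,h_j)=x_{j+1}\ \text{for all }j<k\}\,.
\]
The sampler starts with $K$ random intervals, and then uses the earliest event time among the remaining models:
\begin{align}
&h_0,\dots,h_{K-1}\ \text{independent and uniform on }(h_*/2,h_*)\,,\label{eqn:warmup}\\
&h_k=\inf_{\eta'\in V_k}\tau(\eta',x_k)\,,\qquad k\ge K\,.\label{eqn:sampler}
\end{align}

\begin{theorem}\label{thm:upper}
Let $f$ and $\kappa$ be analytic, let Assumption~\ref{ass:design} hold, and set
\[
K=n+2p+1\,.
\]
Then the sampler~\eqref{eqn:warmup}--\eqref{eqn:sampler} is safe and satisfies $h_k\ge h_*/2$ for all $k$. For every $\eta\in\D_\eta$ and $x_0\in\X_0$, with probability one, all steps $k\ge K$ are exact.
\end{theorem}

From $t_K$ on, the closed loop is therefore the event-triggered loop itself, without any monitoring between samples. The set $V_K$ may still be large. The proof shows that, with probability one, all its elements predict the same future under every sampling schedule. Any one of them can then serve as the model in a method designed for known plants, such as~\cite{ANTA10,ANTA12}.

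The number in Theorem~\ref{thm:upper} cannot be lowered, even by choosing the first intervals adaptively.

\begin{theorem}\label{thm:lower}
For all $n,p\ge1$ there is a loop with $m=n$ inputs, analytic $f$, linear $\kappa$ and affine $\Gamma$ that satisfies Assumption~\ref{ass:design} and has the following property. For a certain $\eta\in\D_\eta$ and $x_0\in\X_0$, every safe self-triggered sampler is early at each of its first $n+2p+1$ steps, for every outcome of its random choices. Under continuous feedback, this loop is exponentially stable for all parameters.
\end{theorem}

The construction explains the three terms. A wrong model can hide for $n$ steps, while the state is still confined to a thin set. Each parameter then hides it for two more steps, namely those arriving at and leaving a chosen hypersurface. One last step is needed to refute it.

Randomization can be removed at a cost that is still linear in the dimensions.

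\begin{corollary}\label{cor:deterministic}
Under the hypotheses of Theorem~\ref{thm:upper}, replace~\eqref{eqn:warmup} by a fixed sequence in $(h_*/2,h_*)^K$. For almost every such sequence, all steps $k\ge K$ are exact
\begin{itemize}
\item[(i)] for a given $x_0\in\X_0$ and all $\eta\in\D_\eta$, if $K=n+4p+1$;
\item[(ii)] for all $x_0\in\X_0$ and all $\eta\in\D_\eta$, if $K=3n+4p+1$.
\end{itemize}
\end{corollary}

The method also covers uncertainty generated by unmeasured dynamics,
\begin{equation}\label{eqn:hidden}
\dot x=f(\eta,x,\omega,u)\,,\qquad\dot\omega=f_\omega(\eta,x,\omega,u)\,,\qquad\omega\in\R^{n_\omega}\,,
\end{equation}
where $\omega(t_0)$ is unknown in a known compact set, and $\kappa$ and $\Gamma$ involve only $x$. Examples are parasitic dynamics of known order, and disturbances or parameter variations made of finitely many unknown sinusoids. The set $V_k$ now consists of the pairs $(\eta',\omega'(t_0))$ that fit the record.

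\begin{corollary}\label{cor:hidden}
Let $f$, $f_\omega$ and $\kappa$ be analytic. Let Assumption~\ref{ass:design} hold, and $h_*$ be chosen, for the full state $(x,\omega)$. Then Theorem~\ref{thm:upper} holds for~\eqref{eqn:hidden}, for every admissible $\omega(t_0)$, with $K=n+4n_\omega+2p+1$.
\end{corollary}

Analyticity of the plant cannot be replaced by smoothness.

\begin{proposition}\label{prop:smooth}
There is a loop with $n=p=1$, $f$ of class $C^\infty$ and linear $\kappa$ that satisfies Assumption~\ref{ass:design}, and in which, for a certain $\eta$ and $x_0$, every safe self-triggered sampler is early at every step.
\end{proposition}

\subsection{Arbitrary feedback: choosing the instants and the inputs.}

Saturated, switching and optimization-based feedback laws are not analytic. They can be handled if the first inputs may be perturbed, by an arbitrarily small amount and for an arbitrarily short time. This freedom also halves the count, up to rounding.

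Let $x_0$ be an interior point of $\X_0$ with $\Gamma(x_0,x_0)<0$. Take a ball $\mathcal N\subseteq\X_0$ around $x_0$ with $\Gamma<0$ on $\mathcal N\times\mathcal N$, and a closed ball $U_0\subset\D_u$ around $\kappa(x_0)$. Take $h_*\le h_{\min}$ so small that, for all $\eta\in\D_\eta$ and all inputs with values in $U_0$, the state stays in $\mathcal N$ for a time $Kh_*$. For $k<K$, the probing sampler draws $(u_k,h_k)$ independently and uniformly from $U_0\times(h_*/2,h_*)$. For $k\ge K$, it applies $\kappa(x_k)$ and~\eqref{eqn:sampler}.

\begin{theorem}\label{thm:probing}
Let $f$ be analytic, let $\kappa$ be any function, and let Assumption~\ref{ass:design} hold. Let $x_0$ be an interior point of $\X_0$ with $\Gamma(x_0,x_0)<0$, and set
\[
K=\lfloor n/2\rfloor+p+1\,.
\]
Then the probing sampler above is safe and satisfies $h_k\ge h_*/2$. For every $\eta\in\D_\eta$, with probability one, all steps $k\ge K$ are exact.

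Conversely, for all $n,p\ge1$ there is a single-input loop satisfying these hypotheses in which, for a certain $\eta$, every safe probing sampler has at least $K$ inexact steps, for every outcome of its random choices.
\end{theorem}

The same lemma has a consequence outside sampled-data control. Sussmann~\cite{SUSSMANN} proved that an analytic system admits a single input that separates all distinguishable states. The next result gives such an input with a number of pieces, and of measurements, that depends only on the dimensions.

\begin{corollary}\label{cor:single}
Consider $\dot x=f(\eta,x,u)$, $x(t_0)=\chi(\eta)$, $y=c(\eta,x)$, with $f,\chi,c$ analytic and $\eta$ in an open subset of $\R^p$. Let $K=n+2p+1$. For almost every choice of the values in $\D_u$ and the durations of a piecewise constant input with $K$ pieces, the following holds. Any two parameters whose outputs are defined and agree at $t_0,\dots,t_K$ give the same output under every piecewise constant input, for as long as both solutions exist.
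\end{corollary}

\subsection{Noise, disturbances and drift.}

Exact prediction is impossible when the plant is perturbed. We show that the long-run loss is then governed by the size of the perturbations, and that the size of $\D_\eta$ affects only the constants. Let
\begin{equation}\label{eqn:perturbed}
\dot x=f(\eta(t),x,\kappa(y_k))+w(t)\,,\qquad\|y_k-x(t_k)\|\le\eps\,,
\end{equation}
where $w$ is measurable, $\|w(t)\|\le\eps$, $\eta(t)\in\D_\eta$ and $\|\eta(t)-\eta(t')\|\le\eps|t-t'|$. The bound $\eps\in(0,1]$ is known, and the rule monitors $\Gamma(x(t),y_k)$.

A \emph{scenario} is an admissible triple $(x_0,\eta(\cdot),w(\cdot))$ with $x_0\in\X_0$. It \emph{fits} at time $t_k$ if, under the inputs applied so far, its state at $t_j$ is within $\eps$ of $y_j$ for all $j\le k$. Its event delay at $t_k$ is defined as in~\eqref{eqn:tau}, along its own solution. Safety now refers to all scenarios and all measurement errors.

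\begin{assumption}\label{ass:perturbed}
As long as no $h_k$ exceeds the event delay, the solution of~\eqref{eqn:perturbed} exists, $x(t)$ and $y_k$ stay in a compact set $\X\subset\D_x$, and all event delays are at least $h_{\min}>0$. The set $\kappa(\X)$ lies in a compact set $\mathcal U\subset\D_u$. On $\X\times\X$, the function $\Gamma$ is Lipschitz in its first argument with constant $L_\Gamma$.
\end{assumption}

The sampler takes for $h_k$ the infimum of the event delays of all scenarios that fit. We measure its loss by the \emph{slack} $\sigma_k:=-\Gamma(x(t_{k+1}),y_k)$ if $h_k<\bar h$, and $\sigma_k:=0$ if $h_k=\bar h$. The event-triggered sampler has zero slack. For the Lebesgue rule, $\sigma_k$ is the unused part of the threshold $\delta$.

\begin{theorem}\label{thm:robust}
Let $f$ be analytic, let $\kappa$ be any function, and let Assumption~\ref{ass:perturbed} hold. Then this sampler is safe, $h_k\ge h_{\min}$, and over any $T$ consecutive steps
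\begin{equation}\label{eqn:robust}
\sum_k\sigma_k\le C+C\,T\,\eps\,\ell(\eps)^{2p+2}\,.
\end{equation}
The constant $C$ depends only on $f,\D_\eta,\X,\mathcal U,\bar h$ and $L_\Gamma$. Conversely, there is a scalar loop that satisfies these hypotheses for all $\eps\le1/4$ and has a scenario in which every safe self-triggered sampler has $\sigma_k\ge\eps/3$ for all $k$.
\end{theorem}

\section{Motivating example revisited}\label{sec:revisited}

Consider~\eqref{eqn:rigid} with any triggering rule that satisfies Assumption~\ref{ass:design}. Here $n=3$ and $p=1$, so Theorem~\ref{thm:upper} gives the exact event times after six samples, with probability one. This covers both initial states of Section~\ref{sec:example}, if they lie in $\X_0$. The sampler does not need to know which case it is in.

A particular plant can do better than the worst case. On each interval, $\xi_1$ and $\xi_2$ do not depend on $\eta$, and
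\[
\xi_3(t_k+h)=\xi_3(t_k)+\eta I_k(h)\,,\qquad I_k(h):=\int_{t_k}^{t_k+h}\xi_1\xi_2\,dt\,,
\]
where $I_k$ is a known cubic. Apply~\eqref{eqn:sampler} from $k=0$. If $I_k(h_k)\ne0$, the next sample determines $\eta$. If $I_k(h_k)=0$, all models reach the same state at $t_{k+1}$. Since $h_k$ is the infimum of their event times, either $h_k=\bar h$ or $\Gamma$ vanishes at that state, and the step is exact. Hence at most one step is ever early.

Richer uncertainty needs no new calculation, as long as the rule satisfies Assumption~\ref{ass:design} for it. With two unknown actuator gains in addition, $p=3$ and ten samples suffice. Suppose instead that a sinusoid of unknown amplitude, phase and frequency disturbs the second equation. Then $n_\omega=2$ and $p=2$, and Corollary~\ref{cor:hidden} gives the exact event times after sixteen samples, although the disturbance persists.

\section{Conclusions}

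For analytic loops with constant parameters, exact measurements and a design that satisfies Assumption~\ref{ass:design}, the robustness gap between event-triggered and self-triggered sampling is a finite number of samples. Its worst-case value for randomized samplers is $n+2p+1$, or $\lfloor n/2\rfloor+p+1$ with probing. Under small perturbations, the remaining average slack is proportional to their size up to logarithmic factors.

Three points remain open. For deterministic samplers we have only placed the worst-case count between $n+2p+1$ and $n+4p+1$. We do not claim that the logarithmic factor in~\eqref{eqn:robust} is needed. Finally, the results concern information and not computation: the rule~\eqref{eqn:sampler} is in general a nonconvex optimization problem, whereas the samplers of~\cite{TJ} are closed-form expressions.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
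In case (T), all mentions of inputs below are to be omitted.

\emph{Step 1: silence is a local and closed condition.}
Given $j\ge0$ and inputs $u_1,\dots,u_j$, let $R(h_1,\dots,h_j)$ be the residual after $j$ steps from $z$ with these inputs and times. We claim that $z$ is silent if and only if all these functions vanish near $(h_1,\dots,h_j)=0$.

Necessity is clear. For sufficiency, it is enough to show that the vanishing property passes from $z$ to $z^+=\Phi_\zeta(z,u,h)$. Consider a residual after $j+1$ steps from $z$ with first input $u$. It is analytic on a connected neighborhood of the segment from $0$ to $(h,0,\dots,0)$. It vanishes near one end, hence near the other. This is the property for $z^+$.

The Taylor coefficients of $R$ at $0$ are analytic in $(\zeta,z,u_1,\dots,u_j)$. Hence the silent pairs $(\zeta,z)$ form a closed set. Since $\D_u$ is connected, it also suffices to test inputs in any nonempty open set. This gives the following criterion.
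\begin{itemize}
\item[($*$)] Let $S\subseteq D_\zeta$ be a submanifold and $z\in S$. Suppose that all sufficiently short steps from points of $S$ near $z$, with inputs in some nonempty open set, end in $S$. Then $z$ is silent.
\end{itemize}

\emph{Step 2: a large manifold of failures for one parameter.}
Let $\nu$ be the dimension of one step, so $\nu=1$ in case (T) and $\nu=m+1$ in case (P). Consider the set of $(\zeta,s_0,\dots,s_{K-1})$ for which the steps are defined, the matrices $\partial_z\Phi_\zeta$ are invertible, and $z_K$ is not silent. It is open by Step~1. The failures form its subset $\{\Delta_\zeta(z_k)=0,\ 0\le k\le K\}$, which is a countable union of analytic submanifolds.

Suppose that the lemma is false. Then the projection of one of these submanifolds to $\R^{K\nu}$ is not a null set, so the submanifold has dimension at least $K\nu$. Near a point where its projection to $\zeta$ has maximal rank, the fibers of this projection are analytic submanifolds of codimension at most $q$. We thus obtain one value of $\zeta$, which we drop from the notation, and an analytic submanifold $\M\subseteq\R^{K\nu}$ with
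\begin{equation}\label{eqn:dimM}
\dim\M\ge K\nu-q\,.
\end{equation}
At every point of $\M$, all $z_k$ lie in $D$. None of them is silent, since otherwise $z_K$ would be.

\emph{Step 3: counting ranks.}
Shrink $\M$ so that the maps $z_k$ and $(z_k,s_k)$ have constant rank on it, for all $k$. Let $r_k$ be the rank of $z_k$. Then $r_0=0$ and $r_K\le d$. The map $(z,s)\mapsto(\Phi(z,s),s)$ is a local diffeomorphism at $(z_k,s_k)$, so $(z_k,s_k)$ and $(z_{k+1},s_k)$ have the same rank. We write this common rank as
\[
r_k+\nu-a_k=r_{k+1}+\nu-b_k\,,
\]
which defines integers $a_k,b_k\ge0$. They count the constraints that $\M$ puts on step $k$ when its starting point, respectively its end point, is given.

At a point of $\M$, let $W_k$ be the space of tangent vectors annihilated by $ds_0,\dots,ds_{k-1}$. Since $z_k$ is a function of $s_0,\dots,s_{k-1}$, we have $W_k\subseteq\ker dz_k$. Therefore
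\[
\dim W_k-\dim W_{k+1}=\operatorname{rank}(ds_k|_{W_k})\le\operatorname{rank}(ds_k|_{\ker dz_k})=\nu-a_k\,.
\]
We have $\dim W_0=\dim\M$ and $W_K=\{0\}$. Summing and using~\eqref{eqn:dimM} gives $\sum_ka_k\le q$. Since $b_k=a_k+r_{k+1}-r_k$,
\begin{equation}\label{eqn:budget}
\sum_{k=0}^{K-1}(a_k+b_k)=2\sum_{k=0}^{K-1}a_k+r_K-r_0\le2q+d\,.
\end{equation}
We will show that $a_k+b_k\ge1$ in case (T) and $a_k+b_k\ge2$ in case (P), for every $k$. By the choice of $K$, this contradicts~\eqref{eqn:budget}.

\emph{Step 4: if $a_k=0$, then $b_k\ge1$.}
Let $a_k=0$. Near a point of $\M$, the map $z_k$ ranges over a connected analytic submanifold $S\subseteq D$ of dimension $r_k$, and no point of $S$ is silent. Moreover, $(z_k,s_k)$ is a submersion onto an open subset of $S\times\R^\nu$. On this subset, the restriction of $\Phi$ takes values in $D$ and has rank $r_{k+1}=r_k+b_k$.

After shrinking $S$, the map $\Phi$ is defined on $S\times U\times I$. Here $U$ is an open ball around $u_k$, and $I$ is an open interval containing both $0$ and $h_k$. We apply analytic continuation to $\Delta\circ\Phi$ and to the minors of the differential. It follows that
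\begin{equation}\label{eqn:continuation}
\Phi(S\times U\times I)\subseteq D\,,\qquad\operatorname{rank}\big(\Phi|_{S\times U\times I}\big)\le r_k+b_k\quad\text{everywhere}.
\end{equation}

Suppose that $b_k=0$, and take $(z,u)\in S\times U$. At $h=0$ the map is the identity of $S$, so its rank equals $r_k$ near $(z,u,0)$. The image of a small neighborhood is then a submanifold of dimension $r_k$. It contains a neighborhood of $z$ in $S$, so it coincides with $S$ near $z$. By ($*$), $z$ is silent, a contradiction. Hence $b_k\ge1$, which completes case (T).

\emph{Step 5: in case (P), if $a_k=0$, then $b_k\ge2$.}
Suppose that $a_k=0$ and $b_k=1$. If $F(z,u)$ were tangent to $S$ for all $(z,u)\in S\times U$, then ($*$) would apply to $S$. So there is $(z,u)$ at which it is not tangent. By~\eqref{eqn:continuation}, the rank equals $r_k+1$ near $(z,u,0)$. The image of a small neighborhood is a submanifold $S'\subseteq D$ of dimension $r_k+1$.

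The map $(\tilde z,\tilde u,h)\mapsto(\Phi(\tilde z,\tilde u,h),\tilde u)$ into $S'\times U$ is a local diffeomorphism at $(z,u,0)$. Hence, for all $(z',\tilde u)\in S'\times U$ near $(z,u)$, the point $z'$ lies on an integral curve of $F(\cdot,\tilde u)$ contained in $S'$. All these vector fields are therefore tangent to $S'$ near $z$. By ($*$) applied to $S'$, the point $z$ is silent, a contradiction.

Finally, in case (P) we have $z_k=\Phi(z_{k+1},u_k,-h_k)$. Steps 4 and 5 apply to this reversed step, and show that $b_k=0$ implies $a_k\ge2$. Thus $a_k+b_k\ge2$ in all cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By induction on $k$, for every $\eta'\in V_k$ the record up to $x_k$ is an execution of the plant $\eta'$ with $h_j\le\tau(\eta',x_j)$ for $j<k$. For $j<K$ this follows from $h_*\le h_{\min}$, and for $j\ge K$ from~\eqref{eqn:sampler} and $V_k\subseteq V_j$. Assumption~\ref{ass:design} then gives $\tau(\eta',x_k)\ge h_{\min}$, so $h_k\ge h_*/2$. The true parameter belongs to every $V_k$, so the sampler is safe.

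Fix $\eta$ and $x_0$. Apply case (T) of Lemma~\ref{lem:main} with $\zeta=\eta'\in\mathcal O$, $z=(x,x')$, $z_0=(x_0,x_0)$, $\Delta=x-x'$ and
\[
\Phi_\zeta(z,h)=\big(\varphi(\eta,x,\kappa(x),h),\ \varphi(\eta',x',\kappa(x'),h)\big)\,.
\]
Here $q=p$ and $d=n$. For $\eta'\in V_K$ the steps are defined and $z_k=(x_k,x_k)\in D_\zeta$ for $k\le K$. The Jacobians are invertible by the choice of $h_*$. Hence, with probability one, $(x_K,x_K)$ is silent for every $\eta'\in V_K$.

If $(x_k,x_k)$ is silent for $\eta'\in V_k$, the two solutions from $x_k$ coincide while both exist. Each exists up to its own event time, so $\tau(\eta',x_k)=\tau(\eta,x_k)$. Moreover, $\eta'\in V_{k+1}$ and $(x_{k+1},x_{k+1})$ is again silent. By induction, \eqref{eqn:sampler} equals $\tau(\eta,x_k)$ for all $k\ge K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\D_x=\D_u=(-2,2)^n$, write $u=(v_1,\dots,v_n)$, and put $v_0:=1$. Let $\kappa(x)=x$, $\bar h=1$ and
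\begin{equation}\label{eqn:halving}
\Gamma(x,x_k)=2\xi_1-\xi_1(t_k)-1\,,
\end{equation}
so that an event occurs when $1-\xi_1$ has been halved. Each model has the form
\[
\dot\xi_i=\frac{v_{i-1}-\xi_i}{1-(1-\xi_1)\,\partial_{\xi_1}G(\xi_1,u)}\,,\qquad i=1,\dots,n\,.
\]
The true plant has $G=0$. The other models are
\begin{align*}
G_j&=c\,(\xi_1-v_1)^2v_j^2\,,&&0\le j<n\,,\\
G_\theta&=c\,(\xi_1-v_1)^2v_n^2\prod_{i=1}^p(v_1-\theta_i)^2(\xi_1-\theta_i)^2\,,&&\theta\in[-1,1]^p\,.
\end{align*}
The set $\D_\eta$ consists of the cube $[-1,1]^p$ and of $n+1$ isolated points, which carry $0,G_0,\dots,G_{n-1}$. The set $\mathcal O$ is a union of disjoint bounded neighborhoods of these pieces. We take $c>0$ so small that the denominator always lies in $[1/2,3/2]$. Then $f$ is analytic. Under continuous feedback $v_1=\xi_1$, so the denominator equals one. The loop is then affine, with the exponentially stable equilibrium $(1,\dots,1)$.

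Under the held input $u=x_k$, all models follow the same path at different speeds. The time that $\xi_1$ needs to move from $v_1$ to $b\in(v_1,1)$ is
\begin{equation}\label{eqn:travel}
\ln\frac{1-v_1}{1-b}-G(b,u)\,.
\end{equation}
Assumption~\ref{ass:design} holds with $\X_0=[-1/2,1/2]^n$, $\X=[-1/2,1]^n$ and $h_{\min}=\frac12\ln2$.

Fix a safe sampler and an outcome of its random choices, and run it on the true plant from $x_0=0$. The numbers $\alpha_k:=\xi_1(t_k)$ increase strictly in $[0,1)$. For $1\le j\le n$, induction gives $\xi_j(t_k)=0$ if $k<j$, and $\xi_j(t_k)>0$ if $k\ge j$. Suppose that a model satisfies
\begin{equation}\label{eqn:rival}
G(\alpha_{j+1},x_j)=0\quad\text{for all }j<k\,,\qquad G\big(\tfrac12(1+\alpha_k),x_k\big)>0\,.
\end{equation}
By~\eqref{eqn:travel}, it produces the same samples up to $x_k$, so the sampler chooses the same $h_k$ for it. Its event time at $x_k$ is less than the true one, $\ln2$. Safety for this model forces step $k$ to be early.

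For $k<n$, the model $G_k$ satisfies~\eqref{eqn:rival}. For $n\le k\le n+2p$, take $G_\theta$ with $\theta_i=\alpha_{k-2i+1}$ if $k-2i+1\ge0$, and $\theta_i=-1$ otherwise. The factor $v_n$ vanishes at the steps $j<n$. The factor $v_1-\theta_i$ vanishes at step $k-2i+1$, and the factor $\xi_1-\theta_i$ at the end of step $k-2i$, whenever these indices are nonnegative. Since $k-2p\le n$, all steps $j<k$ are covered. At step $k$ no factor vanishes, because $\theta_i<\alpha_k$ and $\xi_n(t_k)>0$. Hence the steps $0,\dots,n+2p$ are all early.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:deterministic} and~\ref{cor:hidden}]
We repeat the proof of Theorem~\ref{thm:upper} with other choices of $\zeta$. For Corollary~\ref{cor:deterministic}(i), take $\zeta=(\eta,\eta')$, so $q=2p$. For (ii), take $\zeta=(\eta,\eta',x_0)$, so $q=2p+n$. In both cases $d=n$.

For Corollary~\ref{cor:hidden}, take $\zeta=(\eta',\omega'(t_0))$, $z=(x,\omega,x',\omega')$ and $\Delta=x-x'$. Then $q=p+n_\omega$ and $d=n+2n_\omega$. From a silent point the measured parts of the two solutions coincide, and so do the event times. In each case, $K=d+2q+1$ is the stated number.
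\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
As in~\cite{SONTAG}, we use a flat function. Let $\beta(s)=e^{-1/s}$ for $s>0$, and $\beta(s)=0$ otherwise. Take $\dot x=-(1+\beta(\eta-u))u$, $\D_\eta=[0,1]$, $\kappa(x)=x$, $\Gamma=|x-x_k|-|x_k|/2$, $\bar h=1$, $\X_0=\{1/2\}$ and $\X=[0,1/2]$. For $x>0$,
\[
\tau(\eta,x)=\frac1{2(1+\beta(\eta-x))}\ge\frac14\,.
\]
Let the true parameter be $0$. Under a safe sampler, the states $x_k$ are positive and strictly decreasing. The model $\eta'=x_{k-1}$, with $\eta'=1$ for $k=0$, produces the same samples up to $x_k$. It has $\tau(\eta',x_k)<1/2=\tau(0,x_k)$, so step $k$ is early.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probing}]
The first $K$ steps are safe by the choice of $\mathcal N$ and $h_*$, and $x_K\in\X_0$. From then on, safety and the bound on $h_k$ follow as in Theorem~\ref{thm:upper}. Apply case (P) of Lemma~\ref{lem:main} with $\zeta=\eta'$, $F_\zeta=(f(\eta,x,u),f(\eta',x',u))$, $z_0=(x_0,x_0)$ and $\Delta=x-x'$. Since $2K>n+2p$, with probability one $(x_K,x_K)$ is silent for all $\eta'\in V_K$. Silence now covers all inputs in $\D_u$, in particular those produced by $\kappa$. Exactness follows as before.

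For the converse, let $\D_x=\R^n$ and $\D_u=(-1,1)$. Let $\kappa(x)=\xi_1$ if $|\xi_1|<1$, and $\kappa(x)=0$ otherwise. Use the rule~\eqref{eqn:halving} with $\bar h=1$, and the models
\[
\dot\xi_i=(1+g(x,u))\,(1-\xi_1)\,u^{i-1}\,,\qquad i=1,\dots,n\,.
\]
Put $J=\lfloor n/2\rfloor$, $P_0=1$, and for $1\le j\le J$
\[
P_j(x,u):=\det\begin{pmatrix}\xi_1&\xi_2&\cdots&\xi_{j+1}\\ \vdots&\vdots&&\vdots\\ \xi_j&\xi_{j+1}&\cdots&\xi_{2j}\\ 1&u&\cdots&u^j\end{pmatrix}.
\]
The true plant has $g=0$. The other models are $g=P_j^2$ for $0\le j<J$, and $g=P_J^2\prod_{i=1}^p(u-\theta_i)^2$ for $\theta\in[-1,1]^p$. They form one analytic family, as in the proof of Theorem~\ref{thm:lower}. We have $|\dot\xi_i|\le\dot\xi_1$ while $\xi_1<1$, and $g$ is bounded on bounded sets. So the hypotheses hold with $\X_0=[-1/2,1/2]^n$, $\X=[-2,2]^n$ and $x_0=0$.

Fix a safe probing sampler and an outcome, and run it on the true plant. At any time $\xi_i=\sum_aw_aa^{i-1}$. Here $a$ runs over the distinct input values used so far, and $w_a>0$ is the total increase of $\xi_1$ under the value $a$. Heine's formula~\cite[Section~2.2]{SZEGO} gives
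\begin{equation}\label{eqn:heine}
P_j(x,u)=\sum_{|A|=j}\ \prod_{a\in A}w_a(u-a)\prod_{a,b\in A,\ a<b}(a-b)^2\,,
\end{equation}
where $A$ runs over sets of used values. Sets that contain $u$ contribute nothing. Hence $P_j$, and so each $g$, is constant during a step. Also, $P_j=0$ if fewer than $j$ used values differ from $u$. On the other hand, $P_j\ne0$ if exactly $j$ used values differ from $u$, or if at least $j$ do and all of them are smaller than $u$.

If a model has $g=0$ at all steps before $k$ and $g>0$ at step $k$, then step $k$ is inexact. Indeed, this model produces the same record up to $x_k$. Under the input $u_k$ it reaches the triggering surface after the time $\ln2/(1+g)$, whereas an exact step lasts $\ln2$.

We may assume that only finitely many steps are inexact. Then eventually $u_k=\xi_1(t_k)$ increases strictly to $1$ and exceeds all earlier inputs. So infinitely many values are used, and $P_J\ne0$ at all sufficiently late steps.

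For $0\le j\le J$, let $k_j$ be the step at which the $(j+1)$-th distinct value first appears. It is the first step with $P_j\ne0$, so it is inexact; for $j=J$ we use $\theta=(1,\dots,1)$. For $1\le i\le p$, let $k_{J+i}$ be the first step at which $P_J\ne0$ and the input is not among $u_{k_J},\dots,u_{k_{J+i-1}}$. The model $\theta=(u_{k_J},\dots,u_{k_{J+i-1}},1,\dots,1)$ shows that this step is inexact. The steps $k_0,\dots,k_{J+p}$ are distinct, and there are $J+p+1$ of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Apply case (P) of Lemma~\ref{lem:main} to two copies of the system, with $\zeta=(\eta,\eta')$, $z_0=(\chi(\eta),\chi(\eta'))$ and $\Delta_\zeta=c(\eta,x)-c(\eta',x')$. Here $q=2p$, $d=2n$ and $2K>d+2q$. So agreement at $t_0,\dots,t_K$ implies that $z_K$ is silent. The point $z_0$ is reached from $z_K$ by reversed steps, so it is silent too.
\end{proof}

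\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Below, $C$ denotes constants that depend only on the data listed in the theorem.

\emph{Step 1: a counting estimate.}
This step combines Taylor truncation with the determinant argument used for linear models by Russo and Van Roy~\cite{RUSSO}. Let $H(\theta,\lambda)\in\R^n$ be analytic near a compact set $\mathcal C$, with $\theta\in\R^p$. We claim that there is $C_0\ge1$ with the following property. Suppose that $\gamma>0$, that $(\theta_i,\lambda_j)\in\mathcal C$ for $1\le j\le i\le J$, and that
\begin{equation}\label{eqn:triangular}
\|H(\theta_i,\lambda_i)\|\ge\gamma\,,\qquad\|H(\theta_i,\lambda_j)\|\le\frac{\gamma}{C_0\,\ell(\gamma)^{(p+1)/2}}\quad\text{for }j<i\,.
\end{equation}
Then $J\le C_0\,\ell(\gamma)^{p+1}$.

Cover $\mathcal C$ by finitely many product boxes, so small that after an affine rescaling $\theta$ ranges over $[-1/2,1/2]^p$ and $H(\cdot,\lambda)$ is holomorphic and uniformly bounded on the polydisc of radius $2$. Sort the indices $i$ by a box containing $(\theta_i,\lambda_i)$ and by the largest component of $H(\theta_i,\lambda_i)$. It suffices to bound the size of each class. So we may assume that there is one box, that $H$ is scalar, and that $|H(\theta_i,\lambda_i)|\ge\gamma/\sqrt n$.

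Write $\ell=\ell(\gamma)$. Let $B$ be a large constant, let $C_0\ge B$, and put $\rho=\gamma/(B\ell^{(p+1)/2})$. Suppose that the class has at least $\lceil B\ell^{p+1}\rceil$ elements, and keep exactly $J=\lceil B\ell^{p+1}\rceil$ of them. By Cauchy's estimates, the Taylor series in $\theta$ can be truncated at a degree of order $\ell(\rho)$ with error at most $\rho$. Thus $|H(\theta_i,\lambda_j)-\psi_i^\top c_j|\le\rho$, where the vectors $\psi_i$ of monomials and $c_j$ of coefficients have norm at most $C$ and dimension at most $C\ell(\rho)^p$.

Let $A_i=\rho^2I+\sum_{j<i}c_jc_j^\top$. For large $B$,
\[
\psi_i^\top A_i\psi_i\le CJ\rho^2\le C\gamma^2/B\,,\qquad|\psi_i^\top c_i|\ge\gamma/(2\sqrt n)\,.
\]
The Cauchy--Schwarz inequality gives $c_i^\top A_i^{-1}c_i\ge B/C\ge1$, and so $\det A_{i+1}\ge2\det A_i$. Consequently $2^J\le(1+CJ/\rho^2)^{C\ell(\rho)^p}$. Taking logarithms,
\[
B\ell^{p+1}\le C(\ell+\ln B)^{p+1}\le C\ell^{p+1}(1+\ln B)^{p+1}\,,
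\]
with $C$ independent of $B$ and $\gamma$. This is false for large $B$, which proves the claim.

\emph{Step 2: from slack to prediction error.}
Safety and $h_k\ge h_{\min}$ follow by the induction in the proof of Theorem~\ref{thm:upper}, with scenarios in place of parameters. Let $E_k$ be the supremum of $\|x'(t_{k+1})-x(t_{k+1})\|$ over the solutions $x'$ of the scenarios that fit at $t_k$. Then $E_k\le R_\X:=\operatorname{diam}\X$.

If $h_k<\bar h$, there are fitting scenarios that reach $\Gamma=0$ at times tending to $t_{k+1}$. Their speeds are uniformly bounded. Hence $\sigma_k\le L_\Gamma E_k$, and it remains to bound $\sum_kE_k$.

\emph{Step 3: freezing the parameter.}
Fix a compact neighborhood $\X'\subset\D_x$ of $\X$. By Gronwall's inequality there are $L\ge1$ and $\rho_0>0$ with the following property. Let $\eps\le\rho\le\rho_0$ and $\theta\in\D_\eta$. Suppose that a scenario fits at $t_j$, and that its parameter is within $\rho$ of $\theta$ on $[t_j,t_{j+1}]$. Then on this interval $\varphi(\theta,y_j,u_j,t-t_j)$ stays in $\X'$ and within $L\rho$ of the scenario's state.

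We apply Step~1 to
\[
H(\theta,\lambda)=\varphi(\theta,y,u,h)-\varphi(\theta^*,y,u,h)\,,\qquad\lambda=(\theta^*,y,u,h)\,.
\]
The compact set $\mathcal C$ consists of the points of $\D_\eta\times\D_\eta\times\X\times\mathcal U\times[0,\bar h]$ for which both solutions stay in $\X'$ up to time $h$.

Put $C_1=\max\{4LC_0,R_\X/\rho_0\}$ and $\gamma_0=2(1+\bar h)C_1\eps\,\ell(\eps)^{(p+1)/2}$. For $\gamma_0\le\gamma\le R_\X$, let $\rho=\gamma/(C_1\ell(\gamma)^{(p+1)/2})$. Since $\gamma\ge\eps$ and $\ell$ is decreasing, $2(1+\bar h)\eps\le\rho\le\rho_0$. Split the $T$ steps into at most $1+2\bar hT\eps/\rho$ consecutive blocks, each of at most $\rho/(\bar h\eps)$ steps. Within a block, every admissible parameter signal stays within $\rho$ of its value at the start of the block.

Fix a block. Let $\theta^*$ be the true parameter at its start, and put $\lambda_j=(\theta^*,y_j,u_j,h_j)$. For each step $k$ of the block with $E_k>2\gamma$, choose a scenario that fits at $t_k$ and has error above $2\gamma$ at $t_{k+1}$. Let $\theta_k$ be its parameter at the start of the block. For $j<k$ in the block, this scenario and the true one are both within $\eps$ of $y_{j+1}$ at $t_{j+1}$. Therefore
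\[
\|H(\theta_k,\lambda_j)\|\le2\eps+2L\rho\le4L\rho\,,\qquad\|H(\theta_k,\lambda_k)\|\ge2\gamma-2L\rho\ge\gamma\,.
\]
These inequalities imply~\eqref{eqn:triangular}. Summing over the blocks,
\[
\#\{k:E_k>2\gamma\}\le C\,\ell(\gamma)^{p+1}+C\,T\eps\,\frac{\ell(\gamma)^{3(p+1)/2}}{\gamma}\,.
\]
For $\gamma<\gamma_0$ we bound this count by $T$. The function $\ell^{p+1}$ is integrable on $(0,R_\X]$, so
\[
\frac12\sum_kE_k=\int_0^{R_\X}\#\{k:E_k>2\gamma\}\,d\gamma\le T\gamma_0+C+C\,T\eps\,\ell(\eps)^{(3p+5)/2}\,.
\]
Since $(3p+5)/2\le2p+2$, this proves~\eqref{eqn:robust}.

\emph{Step 4: the converse.}
Take $\dot x=\eta u+w$, $\D_\eta=[1,3]$, $\Gamma=|x-y_k|-1$ and $\bar h=2$. Let $\kappa(y)=-1$ for $y\ge0$, and $\kappa(y)=1$ otherwise. For $\eps\le1/4$, Assumption~\ref{ass:perturbed} holds with $\X_0=[-1,1]$, $\X=[-2,2]$ and $h_{\min}=1/5$. Let the true scenario have $\eta\equiv2$, no disturbance and no measurement error. A rival scenario agrees with it up to $t_k$ and then has $w=\eps u_k$. Safety for the rival requires $h_k\le1/(2+\eps)$. Hence $\sigma_k=1-2h_k\ge\eps/(2+\eps)\ge\eps/3$.
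\end{proof}

\end{document}
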